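# NEURAL NETWORKS WITH DRIFTING BIASES: WHICH NON-LINEARITIES LET US LEARN THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron computes $f(w\cdot x+b)$. Suppose that the biases $b$ of a network are unknown and change after every $T$ observations, and that each observation is one random bit. For which $f$ can the weights still be learned?

We give a necessary and sufficient condition that holds for every analytic model with continuously distributed inputs. Locally, such data reveal the polynomial relations between the output and its derivatives, and nothing else. For a single neuron, one $T$ suffices for all non-zero weights if and only if $f$ satisfies an algebraic differential equation that is not scale-invariant. Non-degenerate logistic, softplus and arctangent networks of any depth are learnable. GELU networks are not learnable for any $T$. When learning is possible, polynomially many observations are enough.

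## 1. FORMULATION OF THE PROBLEM.

In [Kreinovich Quintana 1991] it was asked which non-linearity $f$ is best for learning. No characteristic of learning could then be computed for any $f$, so the optimality criterion was left unspecified. The main assumption was that a shift $f(y)\to f(y+b)$ should not affect the comparison. This led to the linear, exponential and logistic functions.

We turn this indifference to shifts into a concrete learning task. The data come in *sessions* of $T$ observations. The weights are the same in all sessions, but each session has its own unknown biases. We may collect as many sessions as we like, but we cannot make them longer. Can we find the weights to any desired accuracy?

**Why does this matter?** Thresholds of biological and analog neurons drift. A network shared by many users may need separate biases for each user, while each user supplies only a few yes-or-no answers. The biases can then never be estimated accurately, and the resulting errors in the weights need not average out.

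We shall see that the answer depends on the algebraic equations that $f$ satisfies. Functions with very similar graphs can behave in opposite ways.

## 2. WHAT IS KNOWN.

In statistics this is the incidental parameter problem [Neyman Scott 1948], and a single neuron with drifting bias is the binary choice model with fixed effects. For the logistic function $s_0(y)=1/(1+e^{-y})$, two observations per session suffice [Rasch 1960]. For increasing $f$, comparisons within a session give information about the direction of $w$ [Manski 1987]. For $T=2$ and bounded inputs that include a time indicator, only the logistic distribution always determines $w$ itself [Chamberlain 2010].

This uniqueness fails for longer sessions. In [Davezies D'Haultfœuille Mugnier 2023], bias-free equations for $w$ were found when $f/(1-f)$ is a sum of at most $T-1$ exponentials. The authors asked whether their family is the only one for which $w$ can be identified. Another class, with a periodic derivative of the log-odds, identifies $w$ on an open set [Zhu 2023].

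For general models there is a method for finding exact bias-free equations when they exist [Bonhomme 2012], and an approximate version for when they do not [Dhaene Weidner 2023]. There are also bounds that shrink as $T$ grows [Chernozhukov et al. 2013]. We know of no earlier criterion that decides whether some finite $T$ suffices.

Several ideas below come from elsewhere.

- Sessions with nearly equal inputs were used in [Honoré Kyriazidou 2000] and [Graham Powell 2012].
- Hiding a change of weights by perturbing the distribution of the bias is Chamberlain's idea.
- In control theory, parameters of algebraic differential systems are recovered from exact trajectories through input-output equations [Ljung Glad 1994], [Ovchinnikov et al. 2022].
- Testing an analytic inequality along arcs goes back to [Lejeune-Jalabert Teissier 2008]. Lemma 1 is a uniform estimate of the kind studied in [Roytwarf Yomdin 1997].

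Our main step is to show that algebraic relations are *necessary* for learning, although the model is not assumed to be algebraic in any sense.

## 3. WHAT WE PROPOSE.

### 3.1. Motivation of the definitions.

**What can be measured?** The product of several independent outputs is an unbiased estimate of the product of their means. Nearby inputs give difference quotients, and repeated inputs give powers. So we can approximately measure the average of any polynomial in the mean output and its derivatives. If this polynomial vanishes for all biases, the average of its square is zero under every drift.

For example, $F=s_0(wx+b)$ satisfies $\partial_xF=wF(1-F)$ for every $b$. This equation contains $w$, and it can be tested.

**Is there anything else?** For fixed inputs, a session yields only finitely many averages. A small change in them can be hidden by changing the distribution of the biases, unless some relation prevents it. The difficulty is that the permitted change may tend to zero as inputs approach one another, while a single false weight vector must fit all inputs at once. We prove that polynomial relations with derivatives are the only obstruction.

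### 3.2. Definitions and the main result.

Let $X$ be the closed unit ball in $\mathbb R^n$. Let $\Theta$ (the weights) and $B$ (the drifting parameters) be compact boxes with non-empty interior, of any dimensions. We normalize Lebesgue measure $db$ on $B$ to have total mass 1. By a *model* we mean a function $F(x,\theta,b)$ that is real-analytic in a neighborhood of $X\times\Theta\times B$.

A *session* is generated as follows.

1. The inputs $\mathbf x=(x_1,\dots,x_T)$ are independent and uniform in $X$.
2. An unobserved $b\in B$ is drawn from a probability density $\mu(b\mid\mathbf x)$. By a *drift* we mean any bounded measurable conditional density $\mu$.
3. Given $\mathbf x$ and $b$, the outputs $Y_1,\dots,Y_T$ are independent, take two fixed values, and have means $F(x_t,\theta,b)$. The two values are any numbers between which $F$ lies.

We observe the inputs and outputs of independent sessions. The drift is unknown.

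Call a polynomial $P$ *multilinear* if it has degree at most one in each variable, and put
$$G_{P,\mathbf x,\theta}(b)=P\big(F(x_1,\theta,b),\dots,F(x_T,\theta,b)\big).$$
We say that $\theta$ and $\theta'$ are *$T$-confusable* if, for some drifts $\mu$ and $\mu'$, they give the same distribution of the observed session. Every function of the outputs is a multilinear polynomial, so this means that
$$\int G_{P,\mathbf x,\theta}(b)\,\mu(b\mid\mathbf x)\,db=\int G_{P,\mathbf x,\theta'}(b)\,\mu'(b\mid\mathbf x)\,db \tag{1}$$
for almost all $\mathbf x$ and all multilinear $P$.

We say that $\theta$ is *$T$-learnable* if no other vector in some neighborhood of $\theta$ is $T$-confusable with it. It is *learnable* if it is $T$-learnable for some $T$. The definition is local because networks have discrete symmetries, such as renumbering the neurons. Theorem 6 will justify the name.

By an *expression* we mean a polynomial, with constant real coefficients, in finitely many quantities $\partial_x^\beta F(z_i,\theta,b)$, where $z_i\in X$ and $|\beta|\ge0$. We say that it is *located* at the points $z_i$, and denote its value by $Q(\theta,b)$. It is a *law of $\theta$* if $Q(\theta,b)=0$ for all $b\in B$. Put
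$$Z(\theta)=\{\theta'\in\Theta:\ \text{every law of }\theta\text{ is a law of }\theta'\}.$$

**THEOREM 1.** *For every model and every $\theta\in\Theta$ the following hold.*

*(a) For all sufficiently large $T$, no vector outside $Z(\theta)$ is $T$-confusable with $\theta$.*

*(b) For every $T$, all vectors of $Z(\theta)$ that are sufficiently close to $\theta$ are $T$-confusable with $\theta$. Both drifts can be taken between $1/2$ and $3/2$.*

*Consequently, $\theta$ is learnable if and only if it is an isolated point of $Z(\theta)$.*

*Comments.* 1. For each large $T$, the theorem describes exactly which nearby weights can be confused with $\theta$. The neighborhood in (b) depends on $T$. Longer sessions may reduce this ambiguity, but they never remove it.

2. Part (a) uses only the means and conditional independence of the outputs, so it holds for any bounded noise. It does use the fact that inputs in a session can be arbitrarily close.

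(All proofs are in Section 5.)

## 4. CHOOSING THE NON-LINEARITY: RELATED RESULTS.

From now on $f$ is a non-constant real-analytic function on $\mathbb R$, and $\Theta$ is a box that contains the weights in question in its interior.

**4.1. A single neuron.** By a *relation* of $f$ we mean a polynomial identity with constant coefficients between finitely many functions $f^{(j)}(y+u_i)$. Its *span* is $\max u_i-\min u_i$. A relation of span zero is called a *differential equation* of $f$. A relation is *scale-invariant* if $f(cy)$ also satisfies it for every $c>0$.

**THEOREM 2.** *Let $F=f(w\cdot x+b)$.*

*(a) A vector $w\ne0$ is learnable if and only if $f$ has a relation of span at most $2|w|$ that is not scale-invariant.*

*(b) There is a $T$ for which all $w\neq0$ are $T$-learnable if and only if $f$ has a differential equation that is not scale-invariant.*

*(c) Suppose that $f$ has such an equation, is strictly increasing, and is bounded together with each of its derivatives. Then, for some $T$, no two distinct non-zero vectors are $T$-confusable. This remains true if we allow as drifts all conditional distributions on $\mathbb R$ such that, for some $L$, $\Pr(|b|\le L\mid\mathbf x)\ge1/L$ for all $\mathbf x$.*

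*Comments.* 1. This answers the question of [Davezies D'Haultfœuille Mugnier 2023] for analytic $f$ and our inputs, by describing the whole class. It contains the normal distribution function $\Phi$, which satisfies $f'f'''-f''^2+f'^2=0$. It also contains the Gumbel function $\exp(-e^{-y})$, which satisfies $ff''-f'^2+ff'=0$. The periodicity in [Zhu 2023] gives a relation of positive span.

2. Having a differential equation is not enough. The solution of
$$f'=f^{1+\sqrt2}(1-f),\qquad f(0)=1/2, \tag{2}$$
is an analytic sigmoid, and $f''/f'^2$ is a rational function of $f$. But all its relations are scale-invariant, so no $w\neq0$ is learnable.

3. In [Kreinovich Quintana 1991], scale-invariance was a desirable property of the criterion. Here scale-invariance of the equations is exactly what prevents learning.

**4.2. What if there is a hidden layer?** Now the output of each neuron is multiplied by an unknown weight, so the equations must determine two scales.

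**THEOREM 3.** *Fix $1\le k\le n$, and let $F=b_0+\sum_{j=1}^k a_jf(w_j\cdot x+b_j)$, where all $b_j$ drift. The following are equivalent.*

*(i) For some $T$, all weights with non-zero $a_j$ and linearly independent $w_j$ are $T$-learnable.*

*(ii) If $\lambda,c>0$ and $\lambda f'(cy)$ satisfies all differential equations of $f'$, then $\lambda=c=1$.*

*Comment.* Condition (ii) holds for the logistic function, softplus $\ln(1+e^y)$, the arctangent, and SiLU $ys_0(y)$.

**4.3. Networks of arbitrary depth.** By a *network* we mean a model
$$y_j=w_j\cdot x+\sum_{i<j}w_{ji}f(y_i)+b_j\quad(1\le j\le H),\qquad F=b_0+\sum_ja_jf(y_j).$$
Any of the connections may be absent. The vector $\theta$ consists of the weights of the remaining ones, and all biases drift.

We call $\theta$ *non-degenerate* if, for some $b\in B$, the derivatives of $F$ with respect to all weights and biases are linearly independent functions of $x$. This is the usual condition that the Fisher information be non-singular when there is no drift.

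**THEOREM 4.** *If $f'$ and $f''$ are algebraically dependent, then every non-degenerate weight vector of every network is learnable.*

*Comment.* This covers the logistic function, $\tanh$, softplus, the arctangent and the sine. For fully connected layered logistic networks, almost all weights are non-degenerate. Otherwise, by analyticity and the rank theorem, a generic parameter vector would lie on a curve of vectors giving the same function, contrary to the uniqueness theorem of [Fefferman 1994].

**THEOREM 5.** *Let $f=p_1\Phi+p_2\Phi'$, where $p_1,p_2$ are polynomials. If some neuron feeds only the output $F$, and does so with a non-zero weight, then the weight vector is not learnable.*

*Comment.* This covers GELU $y\Phi(y)$, the normal distribution function and the Gaussian. So $s_0$ and $\Phi$ are both adequate for one neuron, but only $s_0$ is adequate for a network. Theorems 3 and 5 likewise separate SiLU from GELU.

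**4.4. A related question: how many sessions are needed?**

**THEOREM 6.** *Fix any model, $T$, and $L\ge1$. There are estimators $\hat\theta_N$, based on $N$ sessions, with the following property. Let $\Theta_0\subset\Theta$ be a compact semianalytic set, no point of which is $T$-confusable with another point of $\Theta$. Then there are $C,\gamma>0$ such that*
$$\mathbb E\,|\hat\theta_N-\theta|\le CN^{-\gamma}$$
*for all $\theta\in\Theta_0$ and all drifts bounded by $L$.*

*Comment.* For a $T$-learnable $\theta$, we may take $\Theta_0=\{\theta\}$ and a small box $\Theta$. Under Theorem 2(c), we may take $\Theta_0=\Theta$ for any box that avoids 0. Thus the number of sessions needed for accuracy $\varepsilon$ is either polynomial in $1/\varepsilon$, or infinite for small $\varepsilon$. We do not determine the best $T$ or $\gamma$.

## 5. PROOFS.

We use three standard facts. A set is *semianalytic* if it is locally described by finitely many analytic equations and inequalities.

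- **Curve selection** [Łojasiewicz 1965]. If $p$ is in the closure of a semianalytic set, then some analytic arc $p(\varepsilon)$ with $p(0)=p$ lies in that set for all small $\varepsilon>0$.
- **Finiteness** [Chirka 1989]. The common zero set of any family of holomorphic functions on an open set is locally the common zero set of finitely many of them.
- **Łojasiewicz inequality** [Bierstone Milman 1988]. If $u,v$ are continuous subanalytic functions on a compact subanalytic set, and $v=0$ wherever $u=0$, then $|u|\ge c|v|^\kappa$ for some $c,\kappa>0$.

We write $\|\cdot\|$ for the norm of $L^2(B)$, and $|P|$ for the Euclidean norm of the coefficients of $P$. By compactness, $F$ extends holomorphically to a fixed complex neighborhood of $X\times\Theta\times B$.

**Proof of Theorem 1.** We first bound the functions $G$ uniformly (Lemma 1). Then we hide any small change of weights that preserves the laws (Lemma 2), and detect any change that breaks one (Lemma 3).

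**Lemma 1.** *Fix $T$. The functions $G/\|G\|$, where $G=G_{P,\mathbf x,\theta}\not\equiv0$, are uniformly bounded on a fixed complex neighborhood of $B$. In particular, $\sup_B|G|\le C_0\|G\|$, with $C_0$ independent of $P,\mathbf x,\theta$.*

*Proof.* Take a small closed complex box $B'$ that contains $B$ in its interior. By the mean value inequality, it suffices to prove $\int_{B'}|G|^2\le C\|G\|^2$.

Both integrals are real-analytic in $(P,\mathbf x,\theta)$. If no $C$ works, then the semianalytic set
$$\Big\{(P,\mathbf x,\theta,\eta):\ |P|=1,\ \mathbf x\in X^T,\ \theta\in\Theta,\ \eta>0,\ \|G\|^2<\eta\int_{B'}|G|^2\Big\}$$
has a limit point with $\eta=0$. Select an arc leading to this point.

The strict inequality shows that $G$ is not identically zero along the arc. So $G=\varepsilon^mG_m+O(\varepsilon^{m+1})$ uniformly on $B'$, for some $m$ and some non-zero holomorphic $G_m$. Such a function cannot vanish identically on $B$. Hence both integrals have exact order $\varepsilon^{2m}$, which contradicts $\eta(\varepsilon)\to0$. ∎

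**Lemma 2.** *Fix $T$ and $\theta$. Let $X_0\subset X$ be compact. Let $Z\subset\Theta$ be a semianalytic set whose points obey all laws of $\theta$ located in $X_0$. Then there are neighborhoods $X_1$ of $X_0$ in $X$ and $U$ of $\theta$ with the following property. For each $\theta'\in Z\cap U$, equation (1) holds for all $\mathbf x\in X_1^T$, with $\mu'=1$ and some $\mu$ between $1/2$ and $3/2$.*

*Proof.* Put $\eta=1/(2C_0)$. We claim that, for suitable $X_1$ and $U$,
$$\|G_{P,\mathbf x,\theta'}-G_{P,\mathbf x,\theta}\|\le\eta\,\|G_{P,\mathbf x,\theta}\| \tag{3}$$
for all multilinear $P$, all $\mathbf x\in X_1^T$ and all $\theta'\in Z\cap U$.

Suppose not. The triples $(P,\mathbf x,\theta')$ with $|P|=1$, $\mathbf x\in X^T$ and $\theta'\in Z$ that violate (3) form a semianalytic set. By compactness, it has a limit point with $\mathbf x\in X_0^T$ and $\theta'=\theta$. Select an arc $(P(\varepsilon),\mathbf x(\varepsilon),\theta'(\varepsilon))$ of violating triples leading to this point.

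Keep the weight vector $\vartheta$ as an independent variable, and expand:
$$G_{P(\varepsilon),\mathbf x(\varepsilon),\vartheta}(b)=\sum_{j\ge0}\varepsilon^jQ_j(\vartheta,b).$$
For small $\varepsilon$, the series converges uniformly on $\Theta\times B$. By the chain rule, each $Q_j$ is a polynomial in the $x$-derivatives of $F$ at the points $x_t(0)$, and its coefficients depend only on the arc. Thus **each $Q_j$ is an expression located in $X_0$.**

If all $Q_j$ are laws of $\theta$, they are also laws of every $\theta'(\varepsilon)$. Then both sides of (3) vanish, so (3) is not violated.

Otherwise, let $Q_m$ be the first that is not a law of $\theta$. The right side of (3) then has exact order $\varepsilon^m$. The terms with $j<m$ vanish at both $\theta$ and $\theta'(\varepsilon)$, so the difference on the left equals
$$\varepsilon^m\big(Q_m(\theta'(\varepsilon),b)-Q_m(\theta,b)\big)+O(\varepsilon^{m+1})=O(\varepsilon^{m+1}).$$
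Again (3) holds for small $\varepsilon$. This contradiction proves the claim.

Now fix $\mathbf x$ and $\theta'$. Let $V\subset L^2(B)$ be the finite-dimensional space of all functions $G_{P,\mathbf x,\theta}$. By (3), the rule
$$G_{P,\mathbf x,\theta}\longmapsto\int\big(G_{P,\mathbf x,\theta'}-G_{P,\mathbf x,\theta}\big)\,db$$
is a well-defined linear functional on $V$, of norm at most $\eta$. It is therefore the scalar product with some $\rho\in V$ satisfying $\|\rho\|\le\eta$. By Lemma 1, $|\rho|\le1/2$ on $B$.

The function $\mu=1+\rho$ satisfies (1) with $\mu'=1$. Taking $P=1$ shows that it is a probability density. The coefficients of $\rho$ are given by the pseudo-inverse of a Gram matrix that is continuous in $\mathbf x$, so $\mu$ is measurable. ∎

**Lemma 3.** *Let $Q$ be a law of $\theta$ but not of $\theta'$. Suppose that it has degree $e$, is located at $p$ points, and involves derivatives of order at most $r$. Then $\theta$ and $\theta'$ are not $T$-confusable for $T\ge 2ep(r+1)^n$.*

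*Proof.* Near each of the $p$ points, take a small grid of $(r+1)^n$ interior points of $X$. Difference quotients on these grids approximate all the required derivatives, uniformly on $\Theta\times B$.

Take $2e$ copies of all the grids as the inputs. In each monomial of $Q^2$, compute different factors from different copies. For any $\varepsilon>0$, this gives a multilinear $P$ and an input tuple $\mathbf x$ such that
$$|G_{P,\mathbf x,\vartheta}(b)-Q(\vartheta,b)^2|<\varepsilon\quad\text{on }\Theta\times B.$$
By continuity, the same holds on a neighborhood of $\mathbf x$, which has positive measure.

Let the drifts be bounded by $L$. The zero set of $Q(\theta',\cdot)$ has measure zero. So, for some $\delta>0$ independent of $\varepsilon$, the set where $Q(\theta',b)^2<\delta$ has measure at most $1/(2L)$. On our neighborhood, the right side of (1) is at least $\delta/2-\varepsilon$, and the left side is at most $\varepsilon$. For $\varepsilon<\delta/4$, equation (1) fails. ∎

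We can now finish the proof of the theorem. Consider the functions $\vartheta\mapsto Q(\vartheta,b)$, where $Q$ is a law of $\theta$ and $b\in B$. They are holomorphic on one common neighborhood of $\Theta$. By finiteness and compactness, finitely many of them define $Z(\theta)$ in $\Theta$.

Lemma 3, applied to the corresponding finitely many laws, gives (a). The set $Z(\theta)$ is also semianalytic, so Lemma 2 with $X_0=X$ gives (b). Q.E.D.

**Proof of Theorem 2.** Throughout, an analytic identity that holds on the interval $B$ holds on all of $\mathbb R$.

(a) For $v\perp w$ we have the law $\partial_vF(0)=0$. At $w'$ it reads $(w'\cdot v)f'(b)=0$. So $Z(w)$ consists of multiples of $w$.

Put $u_i=w\cdot z_i\in[-|w|,|w|]$ and $f_c(y)=f(cy)$. For $c>0$,
$$\partial_x^\beta F(z_i,cw,b)=w^\beta f_c^{(|\beta|)}(u_i+b/c).$$
Thus each law of $w$ is a relation of $f$ of span at most $2|w|$, and $cw$ obeys the law exactly when $f_c$ satisfies the relation. Conversely, every such relation comes from a law: center its shifts and differentiate along $w/|w|^2$.

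A given relation holds either for all $c>0$ or for a discrete set of $c$, by analyticity in $c$. So $w$ is isolated in $Z(w)$ exactly when some relation of span at most $2|w|$ is not scale-invariant. Now apply Theorem 1.

(b) Suppose that $f$ has a differential equation that is not scale-invariant. Together with the laws $\partial_vF(0)=0$, it isolates every $w\ne0$. The orders and degrees of these laws do not depend on $w$, so Lemma 3 gives a common $T$.

Conversely, suppose that all differential equations of $f$ are scale-invariant, and fix $T$. Apply Lemma 2 to the model $f(cu+b)$ with scalar input $u$. Take $\theta=1$, $X_0=\{0\}$, and let $Z$ be an interval around 1. We obtain $r>0$ such that $1$ is confusable with all nearby $c$ on inputs $|u_t|\le r$. Substituting $u_t=w\cdot x_t$ shows that no $w$ with $0<|w|\le r$ is $T$-learnable.

(c) Let $w\ne w'$ be non-zero. If $w'$ is not a positive multiple of $w$, then
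$$w\cdot(x_1-x_2)<0<w'\cdot(x_1-x_2)$$
on an open set of inputs. There the conditional mean of $Y_1-Y_2$ has opposite signs under $w$ and $w'$.

Now let $w'=cw$ with $c>0$, $c\ne1$. Let $E(f,f',\dots,f^{(r)})=0$ be an equation that is not scale-invariant. The function $E(f,sf',\dots,s^rf^{(r)})$ is polynomial in $s$, so it vanishes identically for only finitely many $s$. Among $1,c,c^2,\dots$, let $s$ be the last such value. Then $E(f,sf',\dots)=0$ is an equation of $f$ of the same order and degree, whereas
$$R=E\big(f,scf',\dots,(sc)^rf^{(r)}\big)\not\equiv0.$$

Write the corresponding law of $w$ at two inputs, $0$ and $z$. Choose $z$ so that $u=w'\cdot z$ is not a difference of two zeros of $R$. This is possible because the zeros are countable. The sum of the squares of these two laws is zero under $w$. Under $w'$ it equals $R(b)^2+R(b+u)^2$, which is positive everywhere and hence at least some $\delta>0$ on $[-L,L]$.

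Since all derivatives of $f$ are bounded, the approximation in Lemma 3 is uniform in $b\in\mathbb R$, also on a neighborhood of the chosen inputs. There the left side of (1) is at most $\varepsilon$, and the right side is at least $\delta/L-\varepsilon$. So (1) fails for small $\varepsilon$. The required $T$ depends only on $E$ and $n$. Q.E.D.

**Proof of Theorem 3.** Put $g=f'$. Let $S$ be the set of pairs $(\lambda,c)$ such that
$$E(\lambda g,\lambda cg',\lambda c^2g'',\dots)\equiv0 \tag{4}$$
for every differential equation $E$ of $g$. At each point $y$, this is a polynomial condition on $(\lambda,c)$. So $S$ is algebraic, and finitely many equations $E$ define it. Condition (ii) says that $(1,1)$ is its only positive point.

*(ii) implies (i).* First, $g''\not\equiv0$. Otherwise $g$ is either constant, so that $g(cy)=g(y)$, or non-constant and affine, so that $\lambda g(y/\lambda)$ is a shift of $g$. Both cases contradict (ii).

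Choose $v_1,\dots,v_k$ with $w_i\cdot v_j=\delta_{ij}$. At $x=0$, the following are laws of $\theta$:

- $\partial_vF=0$ for all $v$ orthogonal to $w_1,\dots,w_k$;
- $\partial_{v_i}\partial_{v_j}F=0$ for $i\ne j$;
- $E(\partial_{v_j}F/a_j,\ \partial_{v_j}^2F/a_j,\dots)=0$ for each $j$ and each $E$ in our finite list.

Let $\theta'$ be close to $\theta$ and obey these laws. The first two kinds give
$$\sum_l a_l'(w_l'\cdot v)\,g(b_l)=0,\qquad \sum_l a_l'(w_l'\cdot v_i)(w_l'\cdot v_j)\,g'(b_l)=0.$$
Differentiating in $b_l$ shows that every coefficient in these sums is zero. Since $a_j'\ne0$ and $w_j'\cdot v_j$ is close to 1, we get $w_j'=c_jw_j$ with $c_j>0$.

The third kind now says that $(a_j'c_j/a_j,\ c_j)\in S$. Hence $\theta'=\theta$. By Lemma 3, a $T$ depending only on $f$ and $n$ suffices.

*(i) implies (ii).* Suppose that $S$ has a positive point $(\lambda,c)\ne(1,1)$. Identity (4) is itself a differential equation of $g$, so $(\lambda^t,c^t)\in S$ for $t=1,2,\dots$. For fixed $E$ and $y$, the left side of (4) at $(\lambda^t,c^t)$ is a finite sum of real exponentials in $t$. It has infinitely many zeros, so it vanishes for all real $t$. Thus $(1,1)$ is not isolated in $S$.

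Fix admissible weights $\theta$. Let $Z$ consist of the vectors obtained by replacing $(a_1,w_1)$ with $(\lambda a_1/c,\ cw_1)$, where $(\lambda,c)$ now ranges over the points of $S$ near $(1,1)$.

Consider a law of $\theta$ located at 0, and regard it as a polynomial in $F(0)$. The bias $b_0$ changes $F(0)$ without changing its derivatives, so each coefficient of this polynomial is itself a law. Fixing all biases except $b_1$ turns that coefficient into a differential equation of $g$. By (4), it vanishes on $Z$ as well.

For any $T$, Lemma 2 with $X_0=\{0\}$ now shows that $\theta$ is confusable with all nearby points of $Z$ on inputs $|x_t|\le r$, for some $r>0$. Hence the admissible weights $(a_j,rw_j)$ are not $T$-learnable on $X$. Q.E.D.

**Proof of Theorem 4.** The field $\mathbb R(f',f'',f''',\dots)$ has transcendence degree at most 1. This is clear if $f'$ is constant. Otherwise $f''$ is algebraic over $\mathbb R(f')$, and differentiating its minimal equation shows that all higher derivatives lie in $\mathbb R(f',f'')$.

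Let $J(\theta,b)$ be the vector of all $x$-derivatives of $F$ at 0 of orders $0,\dots,r$. Linearly independent analytic functions have linearly independent Taylor polynomials of some finite degree. So, by non-degeneracy, we can choose $r$ such that the full differential of $J$ is injective at $(\theta,b)$ for some $b$. It is then injective for an open dense set of $b$.

Fix $\theta$. By the chain rule, all components of $J$ other than $F(0)$ are polynomials in the quantities $f^{(m)}(y_j(0))$ with $m\ge1$. Each neuron contributes transcendence degree at most 1, and so does $F(0)$. Therefore the complex Zariski closure $W$ of $J(\theta,B)$ has dimension at most $H+1$, the number of biases.

The singular locus of $W$ is a proper subvariety. So we can choose $b$ such that the differential of $J$ is injective and $J(\theta,b)$ is a smooth point of $W$. The complexified map $J(\theta,\cdot)$ is an immersion of an $(H+1)$-dimensional neighborhood of $b$ into $W$. Its image is therefore a neighborhood of $J(\theta,b)$ in $W$.

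The equations of $W$ can be taken real, and they are laws of $\theta$. So $J(\theta',b)\in W$ for every $\theta'\in Z(\theta)$. If $\theta'$ is close to $\theta$, it follows that $J(\theta',b)=J(\theta,b')$ for some complex $b'$ close to $b$. The complexified $J$ is locally injective, so $\theta'=\theta$. Now apply Theorem 1. Q.E.D.

**Proof of Theorem 5.** We first show that $\lambda f$ satisfies every relation of $f$, for every real $\lambda$.

Put $\varphi=\Phi'$. Then
$$\Phi(y)=\varphi(y)M(y),\qquad M(y)=\int_0^\infty e^{yt-t^2/2}\,dt,$$
and $M$ is bounded on every left half-plane. Also $\varphi(y+u)=\varphi(y)e^{-uy-u^2/2}$. So the homogeneous part of degree $d$ of a relation, evaluated at $f$, has the form $\varphi^dR_d$. Here $R_d$ is entire, and for some integer $C$,
$$|R_d(y)|\le C(1+|y|)^Ce^{C|\operatorname{Re}y|}\qquad(\operatorname{Re}y\le0).$$

The relation says that $\sum_d\varphi^dR_d=0$. Suppose that some $R_d$ is non-zero, and take the least such $d$. Then $R_d(y)=O(e^{-y^2/4})$ as $y\to-\infty$ along the real axis.

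For $s>0$, consider $R_d(y)(1-y)^{-C}e^{-sy}$. This function has exponential type in the left half-plane and is bounded on the negative real axis. On the imaginary axis it is bounded by a constant $C'$ independent of $s$. The Phragmén–Lindelöf principle in the two quadrants shows that it is bounded. The same principle in the half-plane then bounds it by $C'$. Letting $s\to\infty$ gives $R_d=0$, a contradiction.

So every homogeneous part of a relation is a relation, and $\lambda f$ satisfies it.

Now let neuron $j$ feed only the output, with $a_j\neq0$. Fix all biases except $b_j$. Then
$$F=a_jf\big(u(x)+b_j\big)+v(x),$$
where $u$ and $v$ depend on neither $a_j$ nor $b_j$. As an identity in $b_j$, any law of $\theta$ becomes a relation of $f$ with shifts $u(z_i)$. It therefore remains true when $a_j$ is replaced by $\lambda a_j$.

The other biases were arbitrary, so $Z(\theta)$ contains a segment through $\theta$. Now apply Theorem 1. Q.E.D.

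**Proof of Theorem 6.** Let $q(\mathbf x,\theta,b)$ be the vector of the $2^T$ products $\prod_{t\in I}F(x_t,\theta,b)$, $I\subset\{1,\dots,T\}$. Let $C_L(\mathbf x,\theta)$ be the compact convex set of its averages over densities bounded by $L$. For $0<\eta<1$, put
$$K(\mathbf x,\theta)=\eta\int q\,db+(1-\eta)\operatorname{conv}q(\mathbf x,\theta,B).$$

1\. *There are $\eta$ and $L'$ such that $C_L\subset K\subset C_{L'}$ for all $\mathbf x$ and $\theta$.*

We compare support functions. A linear form applied to $q$ gives a function $G=G_{P,\mathbf x,\theta}$. If $G$ is constant, the three support functions agree. Otherwise we normalize it so that $\int G=0$ and $\|G\|=1$. By Lemma 1 and Montel's theorem, all such $G$ lie in a set $\mathcal G$ of analytic functions with mean 0 and norm 1 that is compact in the uniform norm.

The support function of $K$ is $(1-\eta)\max G$. That of $C_L$ is $h_L(G)=\max_{\mu\le L}\int G\mu$. The ratio $h_L(G)/\max G$ is continuous on $\mathcal G$. It is less than 1, because a non-constant analytic function attains its maximum on a null set. So it is at most some $1-\eta$.

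As $L$ grows, this ratio increases to 1. By Dini's theorem, the convergence is uniform on $\mathcal G$, which gives $L'$.

2\. Put
$$\Delta(\theta,\theta')=\max_{\mathbf x\in X^T}\operatorname{dist}\big(K(\mathbf x,\theta),K(\mathbf x,\theta')\big).$$
The sets $K$ are Lipschitz in $(\mathbf x,\theta)$ in the Hausdorff metric, so $\Delta$ is continuous. By Carathéodory's theorem, $\Delta^2$ is a max-min of an analytic function over compact semianalytic sets. Hence $\Delta$ is subanalytic.

If $\Delta(\theta,\theta')=0$, then by part 1 the sets $C_{L'}(\mathbf x,\theta)$ and $C_{L'}(\mathbf x,\theta')$ meet for every $\mathbf x$. Densities bounded by $L'$ form a weakly compact metrizable set, and (1) is a closed condition. So the densities can be selected measurably in $\mathbf x$, and $\theta,\theta'$ are confusable.

Thus, on $\Theta_0\times\Theta$, the function $\Delta$ vanishes only when $\theta=\theta'$. The Łojasiewicz inequality gives $\Delta(\theta,\theta')\ge c|\theta-\theta'|^\kappa$ there.

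3\. Put $D=nT$ and $h=N^{-1/(D+3)}$. Choose an $h$-net $\{\mathbf x^i\}$ of $X^T$ with $O(h^{-D})$ points. Let $\hat q_i$ be the average of the vector $(\prod_{t\in I}Y_t)_I$ over the sessions whose inputs are within $h$ of $\mathbf x^i$, or zero if there are none. Let $\hat\theta_N$ minimize
$$\max_i\operatorname{dist}\big(\hat q_i,K(\mathbf x^i,\theta')\big)$$
over $\theta'$ in a finite $h$-net of $\Theta$.

Each average uses, in expectation, at least a constant times $Nh^D=h^{-3}$ sessions. By part 1 and convexity, the mean of its terms is within $O(h)$ of $K(\mathbf x^i,\theta)$. By the Chernoff and Hoeffding inequalities, all $\hat q_i$ are within $h$ of these means, except with probability $O(h^{-D}e^{-c'/h})$.

Outside this exceptional event, the minimum above is $O(h)$. Hence $\Delta(\theta,\hat\theta_N)=O(h)$, and $|\hat\theta_N-\theta|=O(h^{1/\kappa})$. Since $\Theta$ is bounded, the theorem holds with $\gamma=1/(\kappa(D+3))$. Q.E.D.

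**Verification of the examples.**

*The sigmoid (2).* Put $\xi=f^{\sqrt2}$. The pair $(f,\xi)$ solves the system
$$f'=\xi f(1-f),\qquad \xi'=\sqrt2\,\xi^2(1-f),$$
and so does $(f(cy),c\,\xi(cy))$ for every $c>0$. All these solutions tend to the equilibrium $(0,0)$ as $y\to-\infty$.

Evaluate a relation of $f$ on the solution with a given initial point near $(0,0)$. The result is a convergent power series in that point, and it vanishes on the curve $\xi=f^{\sqrt2}$. The exponents $i+j\sqrt2$ are distinct, so the series is zero. Hence $f(cy)$ satisfies the relation for very negative $y$, and by analyticity for all $y$.

*Condition (ii) of Theorem 3.* For the logistic function, softplus and the arctangent, $g=f'$ satisfies, respectively,
$$g'^2=g^2(1-4g),\qquad g'=g(1-g),\qquad g'^2=4g^3(1-g).$$
In each case, substituting $\lambda g(cy)$ and comparing coefficients gives $\lambda=c=1$.

For SiLU, direct differentiation gives $(g'-g)/(1-2g)=s_0$. So this ratio solves $s'=s(1-s)$, which is a differential equation of $g$ once denominators are cleared. Suppose that the same ratio $\tilde s$, formed from $\lambda g(cy)$, also solves it. As $y\to-\infty$,
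$$\tilde s\sim\lambda\big(c(c-1)y+2c-1\big)e^{cy}.$$
Every non-zero solution has the form $1/(1+Ce^{-y})$, so $c=1$. As $y\to+\infty$, we have $\tilde s\to1$, $g\to1$ and $g'\to0$. Thus $1-2\lambda=-\lambda$, and $\lambda=1$.
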